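# Dimension-Free Rates for Noise-Regularized Density Models of Infinite Capacity

Claude

*Autonomous unpublished manuscript*

## Abstract

Noise regularization fits a conditional density model to randomly perturbed copies of the data. This amounts to projecting a full-dimensional kernel density estimate onto the model, and the existing analysis inherits that estimate's curse of dimensionality. We prove that the projection can escape the curse even when the model has infinite capacity. We consider networks with any fixed number of first-layer units $g_j(W_jz)$, where the $k\times d$ matrices $W_j$ are trainable and the $g_j$ are *arbitrary measurable functions*. With Gaussian data noise and no constraint or penalty on the $g_j$, every near-minimizer of the training objective has squared Hellinger risk $O(n^{-2\beta/(2\beta+k)+\epsilon})$ for densities of smoothness $\beta\le2$ in the model. The exponent does not depend on $d$ and is minimax up to the arbitrary $\epsilon>0$. The first-layer weights are restricted by a separation condition that each fixed weight vector satisfies for all large $n$. The proof shows that training with noise pays only for the capacity of the model on translates of one net of the data space. We then construct nets whose projections take very few distinct values.

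## 1 Introduction

Flexible models for *conditional density estimation (CDE)* overfit badly under maximum likelihood. Rothfuss et al. (2019) proposed to add noise of intensity $h$ to the data during training. In their experiments, noise-regularized networks outperformed both unregularized networks and kernel estimators. They hypothesized that the method combines the inductive biases of the two: the noise supplies smoothness and the network supplies structure.

Their theory does not address this hypothesis. It assumes a compact finite-dimensional parameter space, on which plain maximum likelihood is already consistent. It also bounds the error through the $L^1$ error of a $d$-dimensional kernel density estimate (KDE), and hence requires $nh^d\to\infty$. Such a bound cannot show an advantage over the KDE.

This paper proves the hypothesis for a broad class of architectures. The first layer consists of arbitrary functions of $k$ trainable linear features each, for example subnetworks of any width, depth and weight norm. The number of units may exceed $d$. They feed a head of fixed size, such as a ReLU network with unbounded weights followed by a Gaussian mixture with no variance floor. We show that the variance of the noise-regularized estimator is essentially
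$$\frac1{nh^{k}}\qquad\text{instead of}\qquad\frac1{nh^{d}}.$$
For $k=1$ and twice differentiable densities, this gives risk $n^{-4/5+\epsilon}$ in every dimension. Without the noise, maximum likelihood in such models can be inconsistent. Without the architecture, the risk can be as large as $n^{-4/(d-1)}$ for every choice of $h$.

Two ideas give the result. First, the noise on all observations can be represented by a *single* random translation of a net of mesh about $h$, and the net may be chosen freely. Second, for any finite family of linear maps to $\mathbb R^k$, there is such a net on which each map takes only $O(h^{-k-\epsilon})$ values. On that net, an arbitrary first-layer unit is just a short table of numbers.

## 2 Background

**Conditional density estimation.** Write $z=(x,y)\in\mathbb R^{d_x}\times\mathbb R^{d_y}$ and $d=d_x+d_y$. The unconditional case $d_x=0$ is allowed. We observe i.i.d. $Z_1,\dots,Z_n\sim P$. A model $\mathcal F$ is a set of Borel functions $f(z)=f(y|x)\ge0$ with $\int f(y|x)\,dy=1$ for all $x$. If $P$ has density $p$, the loss is
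$$H^2(f)=\frac12\,\mathbb E_{X\sim p}\int\Big(\sqrt{f(y|X)}-\sqrt{p(y|X)}\Big)^2dy .$$

**Noise regularization.** Let $\gamma_h$ be the density of $\mathcal N(0,h^2I)$ and let $\xi\sim\mathcal N(0,I)$. Put $\hat q=\frac1n\sum_i\gamma_h(\cdot-Z_i)$. Training with fresh noise in each mini-batch is stochastic gradient descent on
$$l_n^{(h)}(f)=-\frac1n\sum_{i=1}^n\mathbb E_\xi\log f(Z_i+h\xi)=-\int\hat q\log f .$$
An *$\eta$-minimizer* is a measurable estimator $\hat f\in\mathcal F$ with $l_n^{(h)}(\hat f)\le\inf_{\mathcal F}l_n^{(h)}+\eta$.

Let $q=P*\gamma_h$ be the density of a perturbed observation, and let $p_h(z)=q(y|x)$ be its conditional density. The Hellinger and Kullback–Leibler losses relative to $q$ are
$$H_h^2(f)=1-\int q\sqrt{f/p_h},\qquad \mathrm{KL}_h(f)=\int q\log(p_h/f).$$

**Notation.** We set $\|F\|_*=\sup_x\sup_{\square}\int_\square|F(x,y)|\,dy$, where $\square$ ranges over axis-parallel unit cubes. The constant $C$ may change from line to line. It may depend on the architecture and on the parameters $\epsilon,\beta,L$ below, but never on $n,h,R,K$, on $P$, or on the functions $g_j$.

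## 3 Related work

**Training with noise.** Webb (1994) and Bishop (1995) interpret small noise as a derivative penalty. Holmström and Koistinen (1992) prove consistency for regression, and Rothfuss et al. (2019) do so for CDE. Fathollah Pour and Ashtiani (2022) and He and Goldfeld (2024) obtain generalization bounds from noise between layers. The former require each layer to have bounded capacity. Here only the data are perturbed, and the first layer has infinite capacity.

**Smoothing followed by projection.** Smooth backfitting projects a full-dimensional kernel smoother onto additive functions and attains one-dimensional rates (Mammen et al., 1999). It is the closest precedent for our result. Mammen and Nielsen (2003) proposed the approach for general structured models. Rates have been proved for particular structures, including generalized additive models (Yu et al., 2008) and varying coefficient models (Lee et al., 2012). These proofs use low-dimensional marginals along known coordinates and invert the linearized estimating equations. They give finer asymptotics than ours, but do not cover trainable directions or non-identifiable network heads.

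In density estimation, $l_n^{(h)}$ is the smoothed likelihood of Eggermont and LaRiccia (1995). Du Roy de Chaumaray et al. (2025) study a componentwise variant for mixtures of product densities. Under identifiability and derivative constraints, their bound on the squared $L^1$ error of the components is at best of order $n^{-2/5}$.

**Structured models with capacity control.** Dimension-free rates are well known for estimators whose component functions are restricted by a sieve or a penalty (Horowitz and Mammen, 2007; Schmidt-Hieber, 2020). For Markov random fields, see Vandermeulen et al. (2024) and Kwon et al. (2025). General CDE bounds likewise assume finite entropy (Bilodeau et al., 2023). Our models have infinite entropy and infinite pseudo-dimension. The contribution is that data noise can replace the sieve.

**Proof techniques.** The exponential inequality we use is of a standard kind (Barron and Cover, 1991), as is the counting of sign patterns (Warren, 1968; Goldberg and Jerrum, 1995). Sharing one proposal among all inputs is an idea from channel simulation (Harsha et al., 2010). Konyagin and Łaba (2006) studied well-distributed planar sets with few projected values, and used boxes of polynomials to make $A+\lambda A$ small for transcendental $\lambda$; see also Conlon and Lim (2022). We combine their boxes with random subset sums (cf. Lueker, 1998) to obtain nets that exist for all real weights and move with the weights.

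## 4 Noise Regularization of Models with Infinite Capacity

### 4.1 The models

Fix $k,m\ge1$ and matrices $W_1(w),\dots,W_m(w)\in\mathbb R^{k\times d}$. Their entries are affine functions, with integer coefficients, of a trainable vector $w\in\mathbb R^s$. Entries can therefore be free, shared, or fixed integers. We consider models whose members are given in the form
$$f(z)=\Psi\big(g_1(W_1(w)z),\dots,g_m(W_m(w)z)\big).\tag{1}$$
The head $\Psi$ is fixed, and the $g_j:\mathbb R^k\to\mathbb R$ are Borel functions. Constants and coordinates of $z$ are special units, so trainable parameters of the head and skip connections are included in (1).

Call the model **tame** if for every $M\ge2$ there is a function $\Psi_M:\mathbb R^m\to[0,M]$ with two properties. Its value is determined by the signs of at most $M^C$ polynomials of degree at most $M^C$. Moreover, for every $f$ in the model,
$$\big\|\min(f,M)-\Psi_M\big(g_1(W_1\cdot),\dots,g_m(W_m\cdot)\big)\big\|_*\le1/M.\tag{2}$$

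Tameness requires no regularity of the $g_j$. Appendix D verifies it in the following cases.

- **Semialgebraic heads.** Here $\Psi$ is a monotone function of a semialgebraic function. This covers sums of products and exponentials of ReLU networks.
- **Mixture density networks** (MDNs; Bishop, 1994). The head is a diagonal Gaussian mixture in $y$. Its logits, means and pre-scales are semialgebraic functions of units that depend only on $x$. An increasing positive link, such as softplus, maps pre-scales to scales.

### 4.2 Noise as a random translation of a net

Let $B=[-R,R]^d$ with $R\ge1$, and let $0<h\le1$. Put $M=(2nR/h)^{C_0}$, where $C_0=C_0(d)$ is sufficiently large.

Consider a finite set $\mathcal C$ of pairs $(c,T)$ of Borel maps. The *rounding map* $c:B\to\mathbb R^d$ satisfies $|c(z)-z|\le h/\sqrt d$, and $T:B\to[0,M]$ is a *table*. We call $\mathcal C$ a **codebook** for $\mathcal F$ if for every $f\in\mathcal F$ there are Borel maps $t:\mathbb R^d\to[0,M]$ and $a,c:B\to\mathbb R^d$ such that
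$$\|\min(f,M)-t\|_*\le M^{-1},\qquad \sup_B|a-c|\le M^{-2},\qquad \big(c,\;t(a(\cdot)+u)\big)\in\mathcal C\ \ \text{for all }u\in\mathbb R^d.\tag{3}$$
Thus a codebook lists the behaviors of the model on translates of a net. The slack between $a$ and $c$ lets the net move with the weights.

**Proposition 1.** *Let $\mathcal F$ be any model with a codebook $\mathcal C$, and let $P(B)=1$. Every $\eta$-minimizer satisfies*
$$\mathbb E H_h^2(\hat f)\le\frac12\inf_{f\in\mathcal F}\mathrm{KL}_h(f)+\frac\eta2+\frac{e\log|\mathcal C|+1}{n}.$$

For integer matrices, a cubic lattice gives a small codebook. For generic real matrices it does not, because each $W_j$ is injective on the lattice. Approximate coincidences among the projected points are of no use, since the $g_j$ need not be continuous. The next proposition produces exact coincidences.

For a finite set $\mathcal Q\subset\mathbb Z[w]$ and $K\ge2$, define the *$K$-separated weights*
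$$\mathcal W_K=\big\{w\in[-K,K]^s:\ \text{for each }Q\in\mathcal Q,\ \ Q(w)=0\ \text{ or }\ |Q(w)|\ge1/K\big\}.$$
These sets increase to all of $\mathbb R^s$ as $K\to\infty$. Two weight vectors have the same *type* if the same members of $\mathcal Q$ vanish at both.

**Proposition 2.** *For every $\epsilon\in(0,1]$ there is a finite set $\mathcal Q$, depending only on $\epsilon$ and the maps $W_j(\cdot)$, with the following property. For all $K\ge2$, $w^0\in\mathcal W_K$ and $0<r\le1/2$, there are polynomial maps $a_i:\mathbb R^s\to\mathbb R^d$, $i\in I$, such that:*

1. *Every point of $[-1,1]^d$ is within sup-distance $r$ of some $a_i(w^0)$.*
2. *$|I|\le(K/r)^C$, and each $a_i$ is $(K/r)^C$-Lipschitz on $[-K,K]^s$.*
3. *For each $j$, there is a partition of $I$ into at most $(K\log(2/r))^C\,r^{-k-\epsilon}$ classes such that, for every $w$ of the same type as $w^0$, the point $W_j(w)a_i(w)$ depends on $i$ only through its class.*

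### 4.3 Rates of convergence

Fix $\epsilon\in(0,1]$ and the corresponding set $\mathcal Q$. Let $\mathcal F_K$ consist of the members of $\mathcal F$ with $w\in\mathcal W_K$. The two propositions give a finite-sample bound that assumes neither smoothness nor correct specification.

**Theorem 1.** *Let $\mathcal F$ be a tame model of the form (1). Let $K\ge2$, $R\ge1$ and $0<h\le1$, and let $P$ be any distribution on $[-R,R]^d$. Every $\eta$-minimizer over $\mathcal F_K$ satisfies*
$$\mathbb EH_h^2(\hat f)\le\frac12\inf_{f\in\mathcal F_K}\mathrm{KL}_h(f)+\frac\eta2+\Big(K\log\frac{4nR}h\Big)^C\,\frac{(R/h)^{k+\epsilon}}n .$$
*If the $W_j$ are fixed integer matrices, the last term can be replaced by $C(R/h)^k\log(4nR/h)/n$.*

To bound the bias, let $0<\beta\le2$ and $L\ge2$. Define $\mathcal P(\beta,L)$ as the set of positive densities $p$ on $\mathbb R^d$ with $\int e^{|z|/L}p\le L$ that satisfy the following condition. For each $z$ there is a vector $b(z)$ with $|b(z)|\le L(1+|z|)^L$ and
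$$|\log p(z+v)-\log p(z)-b(z)\cdot v|\le L(1+|z|+|v|)^L|v|^\beta\qquad\text{for all }v.\tag{4}$$
This is Hölder smoothness with polynomially growing constants. It imposes no low-dimensional structure on the law of $X$.

**Theorem 2.** *Let $\mathcal F$ be a tame model of the form (1), and let $p\in\mathcal P(\beta,L)$ have its conditional density in $\mathcal F_K$. Let $n\ge3$, $h=n^{-1/(2\beta+k)}$ and $\eta\le h^{2\beta}$. Every $\eta$-minimizer over $\mathcal F_K$ satisfies*
$$\mathbb EH^2(\hat f)\le(K\log n)^C\,n^{-\frac{2\beta}{2\beta+k}+\epsilon}.$$
*The same bound holds for the excess test log-loss $\mathbb E\log\frac{p(Y|X)}{\hat f^+(Y|X)}$ of $\hat f^+=(1-\frac1n)\hat f+\frac1n\gamma_1(y)$. For fixed integer matrices, both bounds hold with $\epsilon=0$.*

With $K=\log n$, the prefactor is polylogarithmic and **every** true weight vector is covered once $n$ is large. No identifiability or linear independence is required.

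### 4.4 Choosing the noise intensity

For $\beta=2$, Theorem 2 prescribes $h=n^{-1/(4+k)}$. This is the usual rule of thumb with the data dimension replaced by the number of inputs of a unit.

When $d>4+k$, this schedule violates $nh^d\to\infty$. In fact, $\hat q$ then puts mass $1-o(1)$ on $n$ balls of radius $h\log n$, whose total volume tends to zero. The KDE is asymptotically singular to the truth, and yet its projection is nearly minimax. Conversely, Proposition 3(d) below shows that schedules with $nh^d\to\infty$ impose the curse of dimensionality even on a one-parameter model.

## 5 Examples and Comparisons

### 5.1 Examples

Theorem 2 gives the following rates in squared Hellinger loss, up to logarithms.

| Model, with unrestricted component functions | Rate |
|---|---|
| MDN with trainable first-layer weights and activation functions | $n^{-2\beta/(2\beta+1)+\epsilon}$ |
| Projection pursuit density $\prod_{j\le m}g_j(w_j^\top z)$, including $m>d$ | $n^{-2\beta/(2\beta+1)+\epsilon}$ |
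| Finite mixture of products $\sum_l\pi_l\prod_jg_{lj}(z_j)$ | $n^{-2\beta/(2\beta+1)}$ |
| Markov random field with cliques of size at most $k$ | $n^{-2\beta/(2\beta+k)}$ |

### 5.2 Comparison with other estimators

The exponent cannot be improved in general, and neither the noise nor the architecture achieves it alone.

**Proposition 3.** *Let $d_y=1$ and $d_x\ge k$. There is $c>0$ such that the following hold for large $n$. In (b)–(d), $P=\mathcal N(0,I_d)$.*

*(a) Suppose $\mathcal F_K$ contains $\mathcal N(g(x_1,\dots,x_k),1)$ for all smooth compactly supported $g$, and $L$ is large. Then every estimator has risk at least $cn^{-2\beta/(2\beta+k)}$ for some $p$ covered by Theorem 2.*

*(b) In the model $\{\mathcal N(g(x_1),1):g\text{ Borel}\}$, some maximizer of the unperturbed likelihood has loss at least $c$.*

*(c) In the model of all conditional densities, the minimizer of $l_n^{(h)}$ has risk at least $cn^{-4/d_x}$ for every $h>0$.*

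*(d) In the model $\{\mathcal N(0,\sigma^2):\sigma>0\}$, the minimizer has risk at least $c\min(h^4,1)$. In particular, $nh^d\ge1$ forces risk at least $cn^{-4/d}$.*

Part (c) also explains why only the first layer can be unrestricted. Let $g_j$ encode $z_j$ injectively, with digits $0$ and $1$, in the decimal places congruent to $j$ modulo $d$. Then $\sum_jg_j(z_j)$ is a Borel injection, so every Borel function has the form $g(\sum_jg_j(z_j))$. Two unrestricted layers therefore give the model in (c), for which Theorem 2 fails when $d$ is large.

## 6 Conclusion

Data noise regularizes an unrestricted first layer at a cost set by the number of inputs of a unit. It yields nearly minimax rates that neither kernel smoothing nor unregularized likelihood attains, and in high dimension it does so with much less noise than KDE theory suggests.

The results concern approximate global minimizers and give no guarantee that gradient descent finds one. The constants are not optimized, and for trainable weights they may grow very quickly with the size of the architecture and with $1/\epsilon$. We have not proved a bound that is uniform over all weights without the separation condition, and we do not treat smoothness above two.

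## A The oracle inequality

**Proof of Proposition 1.** Put $\delta=M^{-1/2}$. We write "negl" for a term bounded in absolute value by $(2R/h)^CM^{-1/4}$, uniformly in $f$ and the sample. In this proof $C$ depends only on $d$, and not on $C_0$. We choose $C_0\ge d$ so large that the final negl term is at most $1/n$.

*Preliminary bounds.* We have $p_h(x,y)=\int\gamma_h(y-y')\,\nu_x(dz')$, where $\nu_x(dz')\propto\gamma_h(x-x')P(dz')$ is a probability measure on $B$. Also $\nabla_xp_h=h^{-2}\operatorname{Cov}_{\nu_x}(x',\gamma_h(y-y'))$. Hence
$$p_h\le h^{-d}\le M,\qquad|\nabla p_h|\le(2R/h)^C,\qquad\int\sqrt{p_h(x,y)}\,dy\le(2R/h)^C.\tag{5}$$
For the last bound, dominate $p_h$ by the supremum of $\gamma_h(y-y')$ over $y'\in[-R,R]^{d_y}$.

In one dimension, $2\sum_{j\ge0}\gamma_h(j)\le2/h$. Summing over unit cubes therefore gives
$$\int\hat q\,|F|\le(2/h)^d\|F\|_*,\qquad\int q\,|F|\le(2/h)^d\|F\|_*.\tag{6}$$

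*Step 1: truncation.* Given $f$, take $t,a,c$ from (3). Put
$$\Delta=|\min(f,M)-t|,\qquad\phi_f=\frac12\log\frac{t+\delta}{p_h+\delta}.$$
Pointwise,
$$\log f\le\log(t+\delta)+\frac\Delta\delta+\frac fM,\qquad e^{\phi_f}\le\sqrt{\frac f{p_h}}+\sqrt{\frac\Delta\delta}+\sqrt{\frac\delta{p_h}}.$$
We have $\|\Delta\|_*\le1/M$ and $\|f\|_*\le1$. Using (5), (6) and Jensen's inequality, we obtain
$$H_h^2(f)+\frac12\int\hat q\log\frac f{p_h+\delta}\le\int\hat q\,\phi_f-\int q\,(e^{\phi_f}-1)+\mathrm{negl}.\tag{7}$$

*Step 2: one translation for all observations.* Let $h'^2=(1+1/d)h^2$ and $U\sim\gamma_{h'}$. For a rounding map $c$, define
$$\rho_c(z,u)=\frac{\gamma_h(c(z)+u-z)}{\gamma_{h'}(u)}.$$
For every bounded Borel $F$ and every $z\in B$,
$$\mathbb E_U\big[\rho_c(z,U)F(c(z)+U)\big]=\mathbb E_\xi F(z+h\xi).\tag{8}$$
With $b=c(z)-z$, the inequality $|u|^2\le(1+1/d)|u+b|^2+(1+d)|b|^2$ gives
$$0\le\rho_c\le(1+1/d)^{d/2}\exp\big(d|b|^2/(2h^2)\big)\le e.$$

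For $(c,T)\in\mathcal C$, set $\psi(z,u)=\frac12\log\frac{T(z)+\delta}{p_h(c(z)+u)+\delta}$ and
$$S_{c,T}(u)=\frac1n\sum_{i=1}^n\rho_c(Z_i,u)\psi(Z_i,u)-\int\rho_c(z,u)\big(e^{\psi(z,u)}-1\big)P(dz).$$
By convexity, $e^{\lambda\psi}\le1+\lambda(e^\psi-1)$ for $\lambda\in[0,1]$. Take $\lambda=\rho_c/e$, and use $1+x\le e^x$ and independence. This shows that $\mathbb E\exp(nS_{c,T}(u)/e)\le1$ for each fixed $u$. Jensen's inequality then gives $\mathbb E\max_{\mathcal C}S_{c,T}(u)\le(e/n)\log|\mathcal C|$. Consequently
$$\Xi:=\mathbb E_U\max_{(c,T)\in\mathcal C}S_{c,T}(U)\qquad\text{satisfies}\qquad\mathbb E\,\Xi\le\frac{e\log|\mathcal C|}n.\tag{9}$$

*Step 3: comparison with the tables.* Fix $f$, and put $T_u=t(a(\cdot)+u)$ and $v=a-c$. By (3), $\mathbb E_US_{c,T_U}(U)\le\Xi$.

Let $G(x)$ be either $x$ or $e^x-1$. With $\psi$ formed from $T_U$, (8) gives
$$\mathbb E_U\big[\rho_c(z,U)G(\psi(z,U))\big]=\mathbb E_\xi\,G\Big(\frac12\log\frac{t(z+h\xi+v(z))+\delta}{p_h(z+h\xi)+\delta}\Big).$$
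All ratios of this form lie between $(2M^{3/2})^{-1}$ and $2M^{3/2}$. Thus $|G|$ and $|G'|$ are at most $2M^{3/4}$ on the relevant range.

By (5), adding $v(z)$ to the argument of $p_h$ changes the logarithm by at most $(2R/h)^CM^{-3/2}$. The right side is therefore $\mathbb E_\xi G(\phi_f(z+v(z)+h\xi))+\mathrm{negl}$. Since $\|\gamma_h(\cdot-v)-\gamma_h\|_1\le|v|/h$, it also equals $\mathbb E_\xi G(\phi_f(z+h\xi))+\mathrm{negl}$. Averaging over the sample and over $P$, we get, simultaneously for all $f$,
$$\int\hat q\,\phi_f-\int q\,(e^{\phi_f}-1)\le\Xi+\mathrm{negl}.\tag{10}$$

*Step 4: conclusion.* Let $f_0\in\mathcal F$ have $\mathrm{KL}_h(f_0)<\infty$. By (7), (10) and the definition of $\hat f$,
$$H_h^2(\hat f)\le\Xi+\frac12\int\hat q\log\frac{p_h+\delta}{f_0}+\frac\eta2+\mathrm{negl}.$$
The integral has expectation $\mathrm{KL}_h(f_0)+\int q\log(1+\delta/p_h)$. The last term is negl, by $\log(1+x)\le\sqrt x$ and (5). Now apply (9) and take the infimum over $f_0$. $\square$

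## B Nets with few projected values

**Proof of Proposition 2.**

*Step 1: boxes of polynomials.* Let $\mathcal V\subset\mathbb R^s$ be a nonempty algebraic set. Let $G_\ell$ be the additive group of restrictions to $\mathcal V$ of integer polynomials of degree at most $\ell$. It is finitely generated and torsion-free, hence free. Its rank satisfies $1\le D_\ell\le(\ell+1)^s$. Since this growth is polynomial, some $\ell$ has $D_{\ell+1}<(1+\epsilon/k)D_\ell$.

Fix bases of $G_\ell$ and $G_{\ell+1}$. Let $A\subset G_\ell$ consist of the elements with all coordinates in $\{-\nu,\dots,\nu\}$. Each row $(b_1,\dots,b_d)$ of each $W_j$ defines a homomorphism
$$G_\ell^d\to G_{\ell+1},\qquad(\alpha^1,\dots,\alpha^d)\mapsto b_1\alpha^1+\dots+b_d\alpha^d.$$
These finitely many maps send $A^d$ into a common box $A'$ with $O(\nu^{D_{\ell+1}})$ elements. Since $|A|=(2\nu+1)^{D_\ell}$, we can fix $\nu\ge1$ so large that
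$$|A'|\le|A|^{1+\epsilon/k}.\tag{11}$$
Represent each element of $A$ by one integer polynomial. Let $\mathcal Q(\mathcal V)$ be the set of differences of distinct representatives. None of them vanishes identically on $\mathcal V$.

*Step 2: the set $\mathcal Q$.* Form a tree with root $\mathbb R^s$. The children of a node $\mathcal V$ are the nonempty sets $\mathcal V\cap\{Q=0\}$ with $Q\in\mathcal Q(\mathcal V)$. Each node has finitely many children. Each branch is a strictly decreasing chain of algebraic sets, and so is finite by Hilbert's basis theorem. By König's lemma the tree is finite. Let $\mathcal Q$ be the union of the sets $\mathcal Q(\mathcal V)$ over all nodes. Constants below are maxima over these nodes.

Given $w^0\in\mathcal W_K$, descend from the root to a node $\mathcal V\ni w^0$ such that no member of $\mathcal Q(\mathcal V)$ vanishes at $w^0$. This node is defined by the vanishing of members of $\mathcal Q$, so it contains every $w$ of the same type as $w^0$. For its box $A$, the numbers $\alpha(w^0)$, $\alpha\in A$, are $1/K$-separated and bounded by $K^C$.

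*Step 3: spreading the box.* Let $J$ be the least integer with $|A|^J\ge1/r$. Then $J\le C\log(2/r)$ and $|A|^J\le|A|/r$. For $\lambda\in[0,1]^J$ and $\boldsymbol\alpha\in A^J$, put
$$\sigma_{\boldsymbol\alpha}(w)=\sum_{l=1}^J\lambda_l\alpha_l(w).$$
Choose $\lambda$ uniformly at random. If $\boldsymbol\alpha\ne\boldsymbol\alpha'$, condition on all coordinates of $\lambda$ except one at which they differ. This gives
$$\Pr\big(|\sigma_{\boldsymbol\alpha}(w^0)-\sigma_{\boldsymbol\alpha'}(w^0)|\le r\big)\le2rK.$$
We may therefore fix $\lambda$ so that at most $(1+2K|A|)|A|^J$ ordered pairs, including the diagonal, are within distance $r$. By Cauchy–Schwarz, the set of integers
$$\Gamma=\big\{\lfloor\sigma_{\boldsymbol\alpha}(w^0)/r\rfloor:\boldsymbol\alpha\in A^J\big\}$$
has at least $|A|^J/(1+2K|A|)\ge K^{-C}/r$ elements. Each has absolute value at most $JK^C/r$.

Next we cover the integers in $[-2/r,2/r]$ by translates of $\Gamma$. All differences between such a target and an element of $\Gamma$ lie in one interval of at most $JK^C/r$ integers. If $o$ is uniform on that interval, then $\Gamma+o$ contains a given target with probability at least $1/(JK^C)$. A union bound over the at most $5/r$ targets shows that $\lceil JK^C\log(10/r)\rceil$ independent offsets cover them all with positive probability.

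Fix such a set $O$ of offsets, so that $|O|\le(K\log(2/r))^C$. For $x\in[-1,1]$, write $\lfloor x/r\rfloor=\lfloor\sigma_{\boldsymbol\alpha}(w^0)/r\rfloor+o$ with $o\in O$. Then $|x-\sigma_{\boldsymbol\alpha}(w^0)-ro|<r$.

*Step 4: the net.* Let $I=(A^J)^d\times O^d$. For $i=(\boldsymbol\alpha^1,\dots,\boldsymbol\alpha^d,\mathbf o)$, define
$$a_i(w)=\big(\sigma_{\boldsymbol\alpha^1}(w),\dots,\sigma_{\boldsymbol\alpha^d}(w)\big)+r\mathbf o .$$
Claim 1 follows from Step 3. Claim 2 follows from the bounds on $J$, $|A|^J$ and $|O|$, since the polynomials in $A$ come from a fixed finite list.

For a row $b$ of $W_j$,
$$b(w)\cdot a_i(w)=\sum_{l=1}^J\lambda_l\,\big(b_1\alpha^1_l+\dots+b_d\alpha^d_l\big)(w)+r\,b(w)\cdot\mathbf o .$$
As a function on $\mathcal V$, each bracket belongs to $A'$. Classify $i$ by $\mathbf o$ and by the $kJ$ elements of $A'$ that arise from the $k$ rows of $W_j$. The class determines $W_j(w)a_i(w)$ for every $w\in\mathcal V$. By (11), the number of classes is at most
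$$|A'|^{kJ}|O|^d\le(|A|/r)^{k+\epsilon}|O|^d.$$
This proves claim 3. $\square$

## C Proofs of the convergence rates

We use the following form of Warren's bound (see Matoušek, 2002, Theorem 6.2.1). Any $\ell\ge1$ real polynomials of degree at most $D\ge1$ in $\nu$ variables realize at most $(50D\ell)^\nu$ sign vectors in $\{-1,0,1\}^\ell$.

**Proof of Theorem 1.** We construct a codebook. Let $r=h/(2dR)$, and let $N$ be the integer part of the bound on the number of classes in Proposition 2.

For each type, choose a maximal $\tau$-separated subset of the weights of that type in $\mathcal W_K$. Here $\tau=M^{-2}R^{-1}(K/r)^{-C}$, with $C$ from claim 2 of Proposition 2. This gives at most $(KM)^C$ centers in total.

For a center $w^0$, take the maps $a_i$ of Proposition 2. Let $\kappa_j:I\to\{1,\dots,N\}$ label the classes of the $j$-th partition. For $z\in B$, let $i(z)$ be the first index with $\|Ra_i(w^0)-z\|_\infty\le Rr$. Then $c(z)=Ra_{i(z)}(w^0)$ is a rounding map. Put into $\mathcal C$ all pairs $(c,T_v)$, where
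$$T_v(z)=\Psi_M\big(v_{1,\kappa_1(i(z))},\dots,v_{m,\kappa_m(i(z))}\big),\qquad v\in\mathbb R^{m\times N}.$$
The table $T_v$ is determined by the signs at $v$ of at most $|I|M^C$ polynomials of degree at most $M^C$. Warren's bound, summed over the centers, gives
$$\log|\mathcal C|\le CN\log(KM).\tag{12}$$

To verify (3), let $f\in\mathcal F_K$ have weights $w$. Choose a center $w^0$ of the same type within distance $\tau$. Let $t$ be the approximation in (2), and set $a(z)=Ra_{i(z)}(w)$. Claim 2 gives $|a-c|\le M^{-2}$. By claim 3, for each $u$ the number $g_j(W_j(w)a(z)+W_j(w)u)$ depends on $z$ only through $\kappa_j(i(z))$. Hence $t(a(\cdot)+u)=T_v$ for some $v$. Proposition 1 and (12) now give the stated bound.

For fixed integer matrices, use the net $r\mathbb Z^d\cap[-1,1]^d$ instead. Each $W_j$ maps it into $r\mathbb Z^k\cap[-C,C]^k$. The same construction has $N\le Cr^{-k}$ and $\log|\mathcal C|\le CN\log M$. $\square$

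**Lemma 1.** *Let $p\in\mathcal P(\beta,L)$, $h=n^{-1/(2\beta+k)}$, $R=2L\log n$ and $B=[-R,R]^d$. Let $q=P(\cdot\,|B)*\gamma_h$. For $n\ge C$,*
$$\pi:=P(B^c)\le Ln^{-2},\qquad\int q\log(q/p)\le h^{2\beta}(\log n)^C.$$

**Proof.** The first claim is Markov's inequality.

The moment condition also gives a point $z_0$ with $|z_0|\le C$ and $p(z_0)\ge1/C$. Applying (4) at $z_0$ yields
$$-\log p(z)\le C(1+|z|)^C.\tag{13}$$
Thus $p\ge e^{-\tau}$ on $B'=2B$, where $\tau=R^{C_1}$ for a constant $C_1\ge1$.

Let $\bar q=p*\gamma_h$ and $z\in B'$. The event $|\xi|>\tau$ has probability at most $1/n$. Its contribution to $\bar q(z)=\mathbb E\,p(z+h\xi)$ is at most $h^{-d}e^{-\tau^2/2}\le p(z)/n$.

On $|\xi|\le\tau$, condition (4) gives
$$\log\frac{p(z+h\xi)}{p(z)}=h\,b(z)\cdot\xi+O(h^\beta R^C).$$
The right side has absolute value at most $h^{\min(1,\beta)}R^C\le1$. Since $2\min(1,\beta)\ge\beta$, exponentiating gives
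$$\frac{p(z+h\xi)}{p(z)}=1+h\,b(z)\cdot\xi+O(h^\beta R^C).$$
The linear term integrates to zero by symmetry. Hence $|\bar q/p-1|\le\zeta:=h^\beta R^C$ on $B'$, and
$$\int_{B'}\frac{\bar q^2}p=\int_{B'}\frac{(\bar q-p)^2}p+2\int_{B'}\bar q-\int_{B'}p\le\zeta^2+1+\pi.$$
Using $q\le\bar q/(1-\pi)$ and $\log x\le x-1$, we obtain
$$\int_{B'}q\log\frac qp\le\frac{1+\pi+\zeta^2}{(1-\pi)^2}-1+\int_{B'^c}q.$$

A perturbed point of $B$ leaves $B'$ only if $|\xi|>R/h$. Also $\log(q/p)\le d\log(1/h)+C(1+|z|)^C$ by (13). Gaussian tail bounds show that both $\int_{B'^c}q$ and $\int_{B'^c}q\log(q/p)$ are at most $C/n$. Since $1/n\le h^{2\beta}$, the lemma follows. $\square$

**Proof of Theorem 2.** Since $H^2\le1$, it suffices to prove the Hellinger bound for $n\ge C$. Take $B$ and $q$ from Lemma 1, and put $D=\int q\log(q/p)$.

With probability at least $1-L/n$, all observations lie in $B$. Given this event they are i.i.d. from $P(\cdot\,|B)$, and we apply Theorem 1 to that distribution. By the chain rule for relative entropy, the true conditional density has $\mathrm{KL}_h\le D$.

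Let $d_H$ be the Hellinger distance between densities, normalized so that $d_H\le1$. Write $p_X,q_X$ for the marginals in $x$. For every $f$,
$$H(f)=d_H(p,p_Xf)\le d_H(p,q)+d_H(q,q_Xf)+d_H(q_X,p_X)\le H_h(f)+2d_H(p,q).$$
Since $2d_H^2(p,q)\le D$, we get $H^2(f)\le2H_h^2(f)+4D$. Therefore
$$\mathbb EH^2(\hat f)\le5D+\eta+\frac Ln+(K\log n)^C\frac{h^{-k-\epsilon}}n.$$
Now use Lemma 1, $h^{-k}/n=h^{2\beta}$ and $h^{-\epsilon}\le n^\epsilon$. For integer matrices, use the second statement of Theorem 1.

For the log-loss, fix $f$ and put $\Lambda=p(y|x)/f^+(y|x)$. We use the elementary inequality
$$\log\Lambda-1+\Lambda^{-1}\le C(1+\log_+\Lambda)(1-\Lambda^{-1/2})^2,\qquad\Lambda>0.\tag{14}$$
Under $p$, the left side has mean $\int p\log\Lambda$, and $(1-\Lambda^{-1/2})^2$ has mean $2H^2(f^+)$.

By (4), $\log p$ differs from $\log p(z)$ by at most one on a ball of radius $C^{-1}(1+|z|)^{-C}$ about $z$. Integrating over $y$ in this ball gives $p(y|x)\le C(1+|z|)^C$. Hence
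$$\log_+\Lambda\le\log n+C(1+|z|)^2.$$
On $B$ this is at most $C\log^2n$. Off $B$, use $(\log_+\Lambda)(1-\Lambda^{-1/2})^2\le\log_+\Lambda$, whose integral over $B^c$ is at most $C(\log n)/n$ by Cauchy–Schwarz. Finally, $H^2(f^+)\le H^2(f)+1/n$ by convexity. Thus (14) gives
$$\int p\log\Lambda\le C(\log n)^2\big(H^2(f)+1/n\big).$$
Apply this to $f=\hat f$. $\square$

## D Tameness of the density models

If $F$ is a semialgebraic function, the sets $\{(v,\theta):F(v)\ge\theta\}$ and $\{(v,\theta):F(v)>\theta\}$ are semialgebraic. Comparing $F(v)$ with any one threshold therefore requires the signs of a bounded number of polynomials of bounded degree. It suffices to build $\Psi_M$ from $M^C$ such comparisons. Note that a ReLU network of fixed size is semialgebraic jointly in its inputs and weights.

**Semialgebraic heads.** Let $\Psi$ be a monotone function of $F$. Round $\min(\max(\Psi,0),M)$ down to a multiple of $1/M$. This uses at most $M^2$ comparisons and gives (2).

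**Mixture density networks.** Write
$$f(y|x)=\sum_{l=1}^J\pi_l\prod_{i=1}^{d_y}\gamma_{\sigma_{li}}(y_i-\mu_{li}),$$
where the parameters depend only on $x$. The integral of $\sqrt{\gamma_\sigma}$ over a unit interval is at most $\min(1,3\sqrt\sigma,\sigma^{-1/2})$. Also, $\min(\cdot,M)$ is subadditive and $\min(t,M)\le\sqrt{Mt}$.

Let $S=36J^2M^3$, and delete each component that has some $\sigma_{li}\notin[1/S,S]$. By the preceding bounds, this changes $\min(f,M)$ by at most $3J\sqrt{M/S}=1/(2M)$ in $\|\cdot\|_*$.

Each remaining component is $M^C$-Lipschitz in $(\pi_l,\sigma_l,y-\mu_l)$. It is smaller than $1/(2JM)$ once $\|y-\mu_l\|_\infty$ exceeds a suitable power of $M$. With logits $a_l$, the weight $\pi_l=(\sum_{l'}e^{a_{l'}-a_l})^{-1}$ is determined to any prescribed inverse power of $M$ by clipping and rounding the differences $a_{l'}-a_l$ on a grid of size $M^C$. Thresholds on scales are thresholds on pre-scales, because the link is monotone.

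Hence $M^C$ comparisons of logit differences, pre-scales and the numbers $y_i-\mu_{li}$ determine which components remain, and determine their sum to within $1/(2M)$. On each resulting cell, let $\Psi_M$ be that sum at one point of the cell, truncated at $M$. This gives (2). $\square$

## E Lower bounds

**Proof of Proposition 3.**

(a) Take $X\sim\mathcal N(0,I)$ and $h=n^{-1/(2\beta+k)}$. Place $N\asymp h^{-k}$ disjoint rescaled copies of a smooth bump in $[0,1]^k$, each of width $h$ and height $c_0h^\beta$. For $\omega\in\{0,1\}^N$, let $g_\omega$ be the sum of the selected bumps. Let $Y|X\sim\mathcal N(g_\omega(X_1,\dots,X_k),1)$. The $g_\omega$ have uniformly bounded $\beta$-Hölder norms, so the joint densities lie in $\mathcal P(\beta,L)$ for large $L$.

The squared Hellinger distance between two of them is
$$\mathbb E\big[1-e^{-(g_\omega-g_{\omega'})^2/8}\big]\asymp c_0^2h^{2\beta+k}\|\omega-\omega'\|_1.$$
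The divergence between their $n$-fold products is at most $Cc_0^2N$. For small $c_0$, the Varshamov–Gilbert bound and Fano's inequality (Tsybakov, 2009, Chapter 2) give a lower bound of order $h^{2\beta}$.

(b) The first coordinates $X_{i1}$ are almost surely distinct. Set $g(X_{i1})=Y_i$, and $g=1$ elsewhere. This maximizes the likelihood and has loss $1-e^{-1/8}$.

(c) The minimizer is the conditional KDE
$$\hat q(y|x)=\sum_i\omega_i(x)\gamma_h(y-Y_i),\qquad\omega_i(x)\propto\gamma_h(x-X_i).$$
Its expectation given $X_1,\dots,X_n$ is $\gamma_{\sqrt{1+h^2}}(y)$. By convexity of $H^2$, the risk is at least $c\min(h^4,1)$. This proves the claim when $h\ge\varrho:=n^{-1/d_x}$.

Now let $h<\varrho$ and $|x|\le1$. With probability bounded away from zero, exactly one point $X_{i_0}$ lies within distance $\varrho$ of $x$. Given this event,
$$\mathbb E\sum_{i\ne i_0}\frac{\omega_i}{\omega_{i_0}}\le Cn\int_{|v|>\varrho}e^{-(|v|^2-\varrho^2)/(2\varrho^2)}dv\le C.$$
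So $\omega_{i_0}\ge1/C$ with probability bounded away from zero. In that case $\hat q(\cdot|x)$ gives mass at least $1/(2C)$ to an interval of length $2h$, whose true probability tends to zero. Integrating over $|x|\le1$ shows that the risk is bounded away from zero.

(d) The minimizer has $\hat\sigma^2=h^2+\frac1n\sum_iY_i^2$. With probability bounded away from zero, $\hat\sigma^2\ge1+h^2$. On this event the loss is at least a constant multiple of $\min(h^4,1)$. $\square$
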